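# A Note on ℓ₁-Recovery beyond $\delta_{2s}=1/\sqrt2$ for Random Supports and Signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the restricted isometry constant of a matrix satisfies $\delta_{2s}\le\delta<(7+4\sqrt2)/17\approx0.7445$. We prove that ℓ₁-minimization recovers an $s$-sparse vector with probability at least $1-Ce^{-cs}$ when its signs are random and its support is drawn uniformly from any prescribed set of at least $Cs$ coordinates. Here $C,c>0$ depend only on $\delta$. The threshold exceeds $1/\sqrt2\approx0.7071$, which is optimal when every $s$-sparse vector must be recovered. The new threshold is optimal too: above it, there are matrices and arbitrarily large prescribed sets for which recovery always fails.

---

Let $A$ be a complex $m\times N$ matrix. We ask when an $s$-sparse vector $\mathbf x\in\mathbb C^N$ is determined from $\mathbf y=A\mathbf x$ by the program

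$$(\mathrm P_1)\qquad \underset{\mathbf z\in\mathbb C^N}{\text{minimize}}\ \|\mathbf z\|_1\qquad\text{subject to } A\mathbf z=\mathbf y .$$

The only information on $A$ will be its restricted isometry constant $\delta_{2s}$, introduced by Candès and Tao [6]. This is the least $\delta\ge 0$ for which

$$(1-\delta)\|\mathbf z\|_2^2\le\|A\mathbf z\|_2^2\le(1+\delta)\|\mathbf z\|_2^2\qquad\text{whenever $\mathbf z$ is $2s$-sparse.}\tag{1}$$

Recovery of all $s$-sparse vectors was obtained for $\delta_{2s}<\sqrt2-1$ by Candès [4], and for $\delta_{2s}<0.4652$ (or $0.4734$ if $s$ is large) by Foucart [8]. Later improvements include $\delta_{2s}<4/\sqrt{41}$ in [1] and finally $\delta_{2s}<1/\sqrt2$, due to Cai and Zhang [3]. No larger constant works for all $s$, since Davies and Gribonval [7] found matrices with $\delta_{2s}$ arbitrarily close to $1/\sqrt2$ for which some $s$-sparse vector is not recovered.

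A larger constant must therefore allow exceptions. We show that, up to $\delta_{2s}\approx0.7445$, the exceptions form an exponentially small fraction of the signed supports when $N/s$ is large enough. Recovery of vectors with random supports and signs by a fixed matrix has been studied in [15, 5, 2, 14], among others. Those results need incoherence assumptions that do not follow from a constant bound on $\delta_{2s}$. We know of no earlier result of this kind that uses $\delta_{2s}$ alone and goes past $1/\sqrt2$.

**Theorem 1.** *Let $\displaystyle\delta_*:=\frac{7+4\sqrt2}{17}\approx0.7445$.*

*1) For each $\delta<\delta_*$, there are constants $C,c>0$ with the following property. Let $A$ satisfy $\delta_{2s}\le\delta$, and let $\Omega\subseteq\{1,\dots,N\}$ have at least $Cs$ elements. Draw a uniformly random $s$-element subset of $\Omega$. Independently, attach to its elements independent signs, uniform on the unit circle or uniform on $\{-1,1\}$. With probability at least $1-Ce^{-cs}$, every $\mathbf x\in\mathbb C^N$ with this support and these signs is the unique minimizer of $(\mathrm P_1)$ with $\mathbf y=A\mathbf x$.*

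*2) For each $\delta>\delta_*$ and all integers $n\ge s\ge1$, there are a matrix $A$ with $\delta_{2s}\le\delta$ and a set $\Omega$ of size $n$ such that no vector $\mathbf x$ whose support is an $s$-element subset of $\Omega$ is a minimizer of $(\mathrm P_1)$ with $\mathbf y=A\mathbf x$.*

In terms of the ratio $(1+\delta)/(1-\delta)$, the threshold moves from $3+2\sqrt2$ to $4+2\sqrt2$. Part 1) applies in particular to $\Omega=\{1,\dots,N\}$. Part 2) shows that $\delta_*$ is optimal for the statement as given, where $\Omega$ is arbitrary. We do not claim that it is optimal for the single choice $\Omega=\{1,\dots,N\}$.

A *sign vector* is a vector $\boldsymbol\sigma\in\mathbb C^N$ whose nonzero entries have modulus one. With $S$ its support and $\overline S$ the complement of $S$, we call $\boldsymbol\sigma$ *good* if

$$\operatorname{Re}\langle\mathbf v,\boldsymbol\sigma\rangle<\|\mathbf v_{\overline S}\|_1\qquad\text{for all nonzero }\mathbf v\in\ker A.\tag{2}$$

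This is the standard null space criterion for a fixed sign pattern. It makes every $\mathbf x$ with $\operatorname{sgn}(\mathbf x)=\boldsymbol\sigma$ the unique minimizer of $(\mathrm P_1)$, because $\|\mathbf x-\mathbf v\|_1\ge\|\mathbf x\|_1-\operatorname{Re}\langle\mathbf v,\boldsymbol\sigma\rangle+\|\mathbf v_{\overline S}\|_1$. By the triangle inequality, a good vector remains good when some of its entries are set to zero.

We derive Theorem 1 from two propositions. The first also covers supports that are not uniformly distributed.

**Proposition 2.** *For each $\delta<\delta_*$, there are constants $C,c>0$ with the following property. Let $A$ satisfy $\delta_{2s}\le\delta$. Let $\boldsymbol\sigma$ be a random sign vector with independent mean-zero entries, such that $q_i:=\mathbb P(\sigma_i\neq0)$ satisfies*

$$\sum_i q_i=s,\qquad \max_i q_i\le 1/C .$$

*Then $\boldsymbol\sigma$ is good with probability at least $1-Ce^{-cs}$.*

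**Proposition 3.** *Given $n\ge s\ge1$, there is a sequence of matrices with $\limsup\delta_{2s}\le\delta_*$, for each of which no vector whose support is an $s$-element subset of $\{1,\dots,n\}$ minimizes $(\mathrm P_1)$ for its own measurements.*

*Proof of Theorem 1.* Part 2) is immediate from Proposition 3. For part 1), apply Proposition 2 with $q_i=s/|\Omega|$ on $\Omega$, with $q_i=0$ elsewhere, and with the required law for the nonzero entries. The size of the support $S$ is binomial with integer mean $s$, which is then also a median [11]. Hence $\mathbb P(|S|\ge s)\ge1/2$. Conditionally on $|S|\ge s$, the restriction of $\boldsymbol\sigma$ to a uniformly random $s$-element subset of $S$ has the distribution described in part 1). This restriction is good whenever $\boldsymbol\sigma$ is, so the failure probability is at most $2Ce^{-cs}$. □

Three lemmas prepare the proof of Proposition 2. The first passes from sparse vectors to arbitrary ones, as the polytope lemma does in [3]. It is a variant of Oliveira's transfer principle [13], which rests on Maurey's empirical method (see also [12]). We sample the coordinates independently, with probabilities left free.

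**Lemma 4.** *Let $k\ge2$, and let $H$ be a Hermitian matrix with $\mathbf z^*H\mathbf z\ge0$ for all $k$-sparse $\mathbf z$. Let $\pi_j\in[0,1]$ satisfy $\sum_j\pi_j\le k$, and put $\varepsilon_k:=1/(\sqrt k-1)$. For every $\mathbf w$ supported on $\{j:\pi_j>0\}$,*

$$\mathbf w^*H\mathbf w+\sum_{j:\,\pi_j>0}H_{jj}|w_j|^2\Big(\frac{1+\varepsilon_k}{\pi_j}-1\Big)\ge0 .$$

*Proof.* If $\mathbf z$ has $\ell$ nonzero entries, then

$$\mathbf z^*H\mathbf z+\frac{(\ell-k)_+}{k-1}\sum_jH_{jj}|z_j|^2\ge0 .$$

For $\ell\le k$ this is the hypothesis. For $\ell>k$ it follows by averaging the hypothesis over the restrictions of $\mathbf z$ to the $k$-element subsets of its support.

Now let the $z_j$ be independent, equal to $w_j/\pi_j$ with probability $\pi_j$ and to zero otherwise. Then

$$\mathbb E\,\mathbf z^*H\mathbf z=\mathbf w^*H\mathbf w+\sum_j H_{jj}|w_j|^2(1/\pi_j-1).$$

The number of nonzero entries other than the $j$-th is independent of $z_j$, and its mean and variance are at most $k$. Therefore $\mathbb E\big[(\ell-k)_+|z_j|^2\big]\le(1+\sqrt k)|w_j|^2/\pi_j$. Since $H_{jj}\ge0$, taking expectations gives the result. □

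From here on we write

$$K:=1+\sqrt2,\qquad \kappa_*:=\frac{1+\delta_*}{1-\delta_*}=4+2\sqrt2=2\sqrt2\,K=K^2+1,$$

and we note that $K^2=2K+1$. If $\delta_{2s}\le\delta<\delta_*$, we may enlarge $\delta$ slightly and rescale $A$ to obtain

$$\|\mathbf z\|_2^2<\|A\mathbf z\|_2^2<\kappa\|\mathbf z\|_2^2\qquad\text{for all nonzero $2s$-sparse }\mathbf z,\tag{3}$$

where $\kappa<\kappa_*$ depends only on $\delta$. We assume (3), and $N\ge2s$, until the end of the proof of Proposition 2. Let $\mathbf a_j$ be the columns of $A$, and set

$$\beta_j:=\|\mathbf a_j\|_2^2>1,\qquad B_j:=\kappa-\beta_j>0 .$$

Three routine consequences of (3) will be used:

$$\#\{j:|\langle\mathbf f,\mathbf a_j\rangle|^2>\kappa\|\mathbf f\|_2^2/s\}<s\qquad\text{for }\mathbf f\in\mathbb C^m,\tag{4}$$

$$\|A\mathbf w\|_2\le\sqrt\kappa\,\big(\|\mathbf w\|_2+\|\mathbf w\|_1/\sqrt s\big)\qquad\text{for }\mathbf w\in\mathbb C^N,\tag{5}$$

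$$\|\mathbf v\|_2\le 4\|\mathbf v_{\overline S}\|_1\big/\sqrt{2s-|S|}\qquad\text{for }\mathbf v\in\ker A,\ |S|<2s.\tag{6}$$

The first holds because any $s$ columns of $A$ form a matrix of norm at most $\sqrt\kappa$. For (5), cut $\mathbf w$ into blocks of size $s$ in order of decreasing moduli. For (6), cut $\overline S$ in the same way into blocks $T_0,T_1,\dots$ of size $k=2s-|S|$. Then $\sum_{l\ge1}\|\mathbf v_{T_l}\|_2\le\|\mathbf v_{\overline S}\|_1/\sqrt k$ and $\|\mathbf v_{S\cup T_0}\|_2\le\sqrt\kappa\sum_{l\ge1}\|\mathbf v_{T_l}\|_2$, while $1+\sqrt\kappa<4$.

**Lemma 5.** *Let $\mathbf r\in\mathbb C^m$ and $\boldsymbol\gamma=A^*\mathbf r$. There is $\lambda\ge0$ such that the numbers $e_j:=\big(|\gamma_j|-\lambda\sqrt{B_j}\big)_+$ satisfy*

$$2s\lambda^2+\frac1\kappa\sum_je_j^2\le(1+\varepsilon_{2s})\|\mathbf r\|_2^2 .$$

*Proof.* If $\boldsymbol\gamma$ is $2s$-sparse, then $\|\boldsymbol\gamma\|_2^2\le\kappa\|\mathbf r\|_2^2$ and we take $\lambda=0$. Otherwise, for $\lambda>0$, put

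$$\pi_j:=\min\Big\{1,\frac{e_j\sqrt{B_j}}{\lambda\kappa}\Big\}.$$

The sum of the $\pi_j$ is continuous in $\lambda$, vanishes for large $\lambda$, and exceeds $2s$ for small $\lambda$. We choose $\lambda$ so that it equals $2s$. Set

$$w_j:=\frac{\pi_j\gamma_j}{B_j+\pi_j\beta_j},\qquad V_j:=\frac{\pi_j|\gamma_j|^2}{B_j+\pi_j\beta_j},\qquad V:=\sum_jV_j .$$

Lemma 4, applied to $H=\kappa I-A^*A$, gives $\|A\mathbf w\|_2^2\le(1+\varepsilon_{2s})V$. Since $V=\langle\mathbf r,A\mathbf w\rangle$, we obtain $V\le(1+\varepsilon_{2s})\|\mathbf r\|_2^2$.

It remains to check that $V_j\ge\pi_j\lambda^2+e_j^2/\kappa$. This is trivial if $\pi_j=0$. If $0<\pi_j<1$, then $B_j+\pi_j\beta_j\le B_j+\pi_j\kappa=\sqrt{B_j}\,|\gamma_j|/\lambda$, so that

$$V_j\ge\pi_j\lambda|\gamma_j|/\sqrt{B_j}=\pi_j\lambda^2+e_j^2/\kappa .$$

If $\pi_j=1$, then $V_j=|\gamma_j|^2/\kappa\ge\big(e_j^2+e_j\lambda\sqrt{B_j}\big)/\kappa\ge e_j^2/\kappa+\lambda^2$. □

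The last lemma is a Sudakov-type estimate. It says that a randomly chosen column is nearly orthogonal to any given small set of columns.

**Lemma 6.** *Let $0<\zeta<1$ and $s\ge2\kappa^2/\zeta^2$. If $0\le q_i\le q$ and $\sum_iq_i=s$, then every index set $J$ satisfies*

$$\sum_iq_i\|A_J^*\mathbf a_i\|_2^2\le\big(\zeta^2+q\,\kappa^2\exp(2\kappa^2/\zeta^2)\big)\,(s+|J|).$$

*Proof.* First let $|J|=s$, and let $\mathbf h$ be uniform on the unit sphere of $\mathbb C^J$. By (4) with $\mathbf f=A_J\mathbf h$, fewer than $s$ indices $i$ satisfy $|\langle\mathbf h,A_J^*\mathbf a_i\rangle|^2>\kappa^2/s$. An index with $\|A_J^*\mathbf a_i\|_2>\zeta$ satisfies this inequality with probability at least

$$\big(1-\kappa^2/(\zeta^2s)\big)^{s-1}\ge\exp(-2\kappa^2/\zeta^2).$$

There are therefore at most $s\exp(2\kappa^2/\zeta^2)$ such indices. As $\|A_J^*\mathbf a_i\|_2\le\kappa$ for all $i$, the sum to be estimated is at most $\big(\zeta^2+q\kappa^2\exp(2\kappa^2/\zeta^2)\big)s$. A general $J$ can be covered by at most $(s+|J|)/s$ sets of size $s$. □

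*Proof of Proposition 2.* Suppose that the statement fails for some $\delta<\delta_*$. Taking $C\to\infty$ and $c=1/C$, we obtain a sequence of instances satisfying (3) with a fixed $\kappa<\kappa_*$, along which

$$s\to\infty,\qquad\max_iq_i\to0,\qquad\mathbb P(\boldsymbol\sigma\text{ is not good})\ge e^{-o(s)} .$$

All $o(\cdot)$ terms refer to this sequence. Lemma 6 gives, uniformly in $J$,

$$\sum_iq_i\|A_J^*\mathbf a_i\|_2^2\le o(1)\,(s+|J|).\tag{7}$$

We fix $\eta\in(0,1)$ and will show that $\kappa\ge\kappa_*-O(\eta)$. The constants in $O(\cdot)$ are absolute, while the $o(\cdot)$ terms may depend on $\eta$. Letting $\eta\to0$ will give the contradiction.

*Step 1: most sign vectors nearly fail.* Let $S$ be the support of $\boldsymbol\sigma$. Let $\mathcal F$ be the set of sign vectors that are not good and have at most $3s/2$ nonzero entries. Chernoff's bound gives $\mathbb P(|S|>3s/2)\le e^{-s/10}$, so $\mathbb P(\boldsymbol\sigma\in\mathcal F)\ge e^{-o(s)}$.

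We use the usual blowing-up argument. Let $d$ be the Hamming distance from $\boldsymbol\sigma$ to $\mathcal F$. The $i$-th increment of the Doob martingale of $d$ is bounded by $1$ and has conditional variance at most $q_i$. Freedman's inequality [9] then gives

$$\mathbb P(d\le\mathbb Ed-t)\le\exp\big(-t^2/(2s+2t)\big)\qquad\text{for }t\ge0 .$$

Taking $t=\mathbb Ed$ shows that $\mathbb Ed=o(s)$. Hence, with probability $1-o(1)$, both $d=o(s)$ and $|S|=(1+o(1))s$.

On this event, put $k:=2s-|S|=(1+o(1))s$. Take a vector of $\mathcal F$ that differs from $\boldsymbol\sigma$ on a set $T$ of size $o(s)$, and a nonzero $\mathbf v\in\ker A$ violating (2) for that vector. By (6), we can normalize $\mathbf v$ so that $\|\mathbf v_{\overline S}\|_1=k$, and then $\|\mathbf v\|_2\le4\sqrt k$. In particular $\|\mathbf v_T\|_1=o(s)$. Since $\operatorname{Re}\langle\mathbf v,\boldsymbol\sigma\rangle\ge\|\mathbf v_{\overline S}\|_1-3\|\mathbf v_T\|_1$, we have found $\mathbf v\in\ker A$ with

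$$\|\mathbf v_{\overline S}\|_1=k,\qquad\|\mathbf v\|_2\le4\sqrt k,\qquad\operatorname{Re}\langle\mathbf v,\boldsymbol\sigma\rangle\ge(1-o(1))k.\tag{8}$$

*Step 2: a random splitting of the support.* Put $\theta:=\eta^2/(8\kappa)$. Independently of $\boldsymbol\sigma$, let $Z$ contain each index independently with probability $\theta$. Write $\boldsymbol\sigma':=\boldsymbol\sigma_Z$ and $\boldsymbol\sigma^\circ:=\boldsymbol\sigma-\boldsymbol\sigma'$. With $D:=\operatorname{diag}(\beta_j)$, define

$$\mathbf f':=AD^{-1}\boldsymbol\sigma',\qquad\mathbf f^\circ:=AD^{-1}\boldsymbol\sigma^\circ .$$

When $|S|\le2s$, the matrix $G:=A_S^*A_S$ satisfies $G\succ I$, and we also define

$$\mathbf r:=A_SG^{-1}\boldsymbol\sigma_S,\qquad\mathbf r':=A_SG^{-1}\boldsymbol\sigma'_S,\qquad\mathbf r^\circ:=\mathbf r-\mathbf r',$$

together with $\mathbf h':=\mathbf r'-\mathbf f'$ and $\mathbf h^\circ:=\mathbf r^\circ-\mathbf f^\circ$. The vector $\mathbf r$ is the least-squares dual vector of Fuchs [10].

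For $\mathbf z$ supported on $S$, the bound $\|A_SG^{-1}\|\le1$ yields

$$\|A_SG^{-1}\mathbf z_S-AD^{-1}\mathbf z\|_2^2\le\sum_{j\in S}\Big|\sum_{i\ne j}\langle\mathbf a_i,\mathbf a_j\rangle\frac{z_i}{\beta_i}\Big|^2 .$$

Take $\mathbf z=\boldsymbol\sigma'$ or $\mathbf z=\boldsymbol\sigma^\circ$, and condition on $Z$. The $z_i$ are independent and centered, and the inner sum is independent of the event $j\in S$. By (7), the expectation of the right-hand side is at most

$$\sum_{i,j}q_iq_j|\langle\mathbf a_i,\mathbf a_j\rangle|^2=\mathbb E\sum_iq_i\|A_S^*\mathbf a_i\|_2^2=o(s).$$

Next, let $J$ consist of the $\lceil s/\theta\rceil+s$ indices with the largest values of

$$\big(|\langle\mathbf f^\circ,\mathbf a_j\rangle|-\eta\big)\big/\sqrt{B_j},\tag{9}$$

with ties broken by index. The set $J$ is determined by $(Z,\boldsymbol\sigma^\circ)$. Given these, the entries of $\boldsymbol\sigma'$ are independent and centered, with variances at most $q_i$. So (7) also gives $\mathbb E\|A_J^*\mathbf f'\|_2^2=o(s)$.

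Consequently, there is an event $\mathcal E$ of probability $1-o(1)$ on which

$$\|\mathbf h'\|_2+\|\mathbf h^\circ\|_2+\|A_J^*\mathbf f'\|_2=o(\sqrt s),\qquad|S\cap Z|=(\theta+o(1))s.\tag{10}$$

By Fubini's theorem and Markov's inequality, we can fix one $\boldsymbol\sigma$ in the event of Step 1 such that $\mathbb P(\mathcal E\mid\boldsymbol\sigma)=1-o(1)$. We also fix $\mathbf v$ as in (8). From now on, only $Z$ is random.

*Step 3: an estimate for individual columns.* Let $\boldsymbol\gamma=A^*\mathbf r$, and take $\lambda$ and $e_j$ from Lemma 5. Note that $\boldsymbol\gamma_S=\boldsymbol\sigma_S$ and that

$$\rho:=\|\mathbf r\|_2^2/s\le1+o(1).$$

For $j\notin S$, set

$$p_j:=|v_j|,\qquad\mathbf t_j:=G^{-1}A_S^*\mathbf a_j .$$

We write $\mathsf M[\varphi]:=\frac1k\sum_{j\notin S}p_j\varphi_j$. By (8), this is an average with respect to a probability distribution, and $\mathsf M[p]\le16$. For any $\mathbf h$, the sum $\sum_{j\notin S}p_j|\langle\mathbf h,\mathbf a_j\rangle|$ equals $\langle\mathbf h,A\mathbf w\rangle$ for some $\mathbf w$ supported on $\overline S$ with $|w_j|=p_j$. Hence (5) gives

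$$\mathsf M\big[|A^*\mathbf h|\big]=O\big(\|\mathbf h\|_2/\sqrt s\big).\tag{11}$$

Together with (8) and $\langle\mathbf v,\boldsymbol\gamma\rangle=\langle A\mathbf v,\mathbf r\rangle=0$, this shows that

$$1-o(1)\le\mathsf M\big[|\gamma|\big]=O(1).\tag{12}$$

We claim that there are numbers $\widetilde e_j\in[0,e_j]$, for $j\notin S$, such that

$$\widetilde e_j\,|\gamma_j|\le\|\mathbf t_j\|_2^2,\qquad\mathsf M[e-\widetilde e\,]\le O(\eta)+o(1).\tag{13}$$

This is where the randomness of the support and signs is used. Put

$$\gamma'_j:=\langle\mathbf r',\mathbf a_j\rangle,\qquad\xi_j:=\min\big\{|\gamma_j'|,\ (e_j-\eta-|\gamma'_j|)_+\big\}.$$

On $\mathcal E$ and for large $s$, we have

$$\|\mathbf r-\mathbf f^\circ\|_2^2=\|\mathbf r'+\mathbf h^\circ\|_2^2\le2\theta s,$$

because $\|\mathbf r'\|_2^2\le|S\cap Z|$. By (4), fewer than $s$ indices satisfy $|\langle\mathbf r-\mathbf f^\circ,\mathbf a_j\rangle|>\eta/2$. Lemma 5 gives $\sum_je_j^2\le2\kappa s$, so at most $s/\theta$ indices satisfy $e_j>\eta/2$. For all other indices, the quantity (9) is at most $\lambda$. By the definition of $J$, it is therefore at most $\lambda$ for every $j\notin J$.

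Since $\mathbf r=\mathbf f^\circ+\mathbf r'+\mathbf h^\circ$, it follows that

$$e_j\le\eta+|\gamma'_j|+|\langle\mathbf h^\circ,\mathbf a_j\rangle|,\qquad\text{and so}\qquad\xi_j\le|\langle\mathbf h^\circ,\mathbf a_j\rangle|,\qquad\text{for }j\notin J .$$

For $j\in J$, we use instead $\xi_j\le|\gamma_j'|\le|\langle\mathbf f',\mathbf a_j\rangle|+|\langle\mathbf h',\mathbf a_j\rangle|$. By (8), (10), (11) and the Cauchy–Schwarz inequality, on $\mathcal E$,

$$\mathsf M[\xi]\le\mathsf M\big[|A^*\mathbf h^\circ|\big]+\mathsf M\big[|A^*\mathbf h'|\big]+\frac4{\sqrt k}\|A_J^*\mathbf f'\|_2=o(1).$$

Outside $\mathcal E$, we still have $\mathsf M[\xi]\le\mathsf M[|\gamma|]=O(1)$. Thus $\mathsf M[\mathbb E\xi]=o(1)$.

If both terms in the minimum defining $\xi_j$ are positive, then both are at most $e_j\le|\gamma_j|$. Their product is therefore always at most $|\gamma_j|\xi_j$, and so

$$(e_j-\eta)|\gamma'_j|\le|\gamma_j'|^2+|\gamma_j|\xi_j.\tag{14}$$

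Now $\gamma_j=\langle\boldsymbol\sigma_S,\mathbf t_j\rangle$ and $\gamma'_j=\langle\boldsymbol\sigma'_S,\mathbf t_j\rangle$, so $\gamma_j'$ keeps each term of the sum $\gamma_j$ independently with probability $\theta$. Therefore

$$\mathbb E|\gamma'_j|\ge\theta|\gamma_j|,\qquad\mathbb E|\gamma'_j|^2=\theta(1-\theta)\|\mathbf t_j\|_2^2+\theta^2|\gamma_j|^2 .$$

Taking expectations in (14) when $e_j>\eta$, we see that

$$\widetilde e_j:=\big(e_j-\eta-\theta|\gamma_j|-\theta^{-1}\mathbb E\xi_j\big)_+$$

satisfies the first part of (13). The second part follows from (12) and $\mathsf M[\mathbb E\xi]=o(1)$.

*Step 4: the lower isometry bound.* Since $G\succ I$, the Schur complement

$$\mathbf u^*H\mathbf u:=\min_{\mathbf z\in\mathbb C^S}\Big(\|A_S\mathbf z+A_{\overline S}\mathbf u\|_2^2-\|\mathbf z\|_2^2-\|\mathbf u\|_2^2\Big)$$

is a Hermitian form on $\mathbb C^{\overline S}$. By (3), it is nonnegative on $k$-sparse vectors.

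The vector $A_S\mathbf t_j$ is the orthogonal projection of $\mathbf a_j$ onto the range of $A_S$, so $\|\mathbf a_j-2A_S\mathbf t_j\|_2=\|\mathbf a_j\|_2$. Choosing $\mathbf z=-2\mathbf t_j$ gives

$$0\le H_{jj}\le\beta_j-1-4\|\mathbf t_j\|_2^2.\tag{15}$$

Now take $\mathbf u=\mathbf v_{\overline S}$ and $\mathbf z=\mathbf v_S+\mu G^{-1}\boldsymbol\sigma_S$, where $0\le\mu\le K$. Then $A_S\mathbf z+A_{\overline S}\mathbf u=\mu\mathbf r$, and

$$\|\mathbf z\|_2^2\ge2\mu\operatorname{Re}\langle\mathbf z,\boldsymbol\sigma_S\rangle-\mu^2|S|=2\mu\operatorname{Re}\langle\mathbf v,\boldsymbol\sigma\rangle+2\mu^2\|\mathbf r\|_2^2-\mu^2|S| .$$

With (8), this yields

$$\frac1k\,\mathbf u^*H\mathbf u\le-\mathsf M[p]-2\mu+\mu^2(1-\rho)+o(1).\tag{16}$$

Let $\chi:=\mathsf M[1/(1+p)]$. Jensen's inequality gives $1/17\le\chi\le1$. The probabilities $\pi_j:=p_j/(p_j+\chi)$ satisfy $\chi\pi_j\le p_j/(1+p_j)$, so their sum is at most $k$. Lemma 4 therefore gives

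$$\frac1k\,\mathbf u^*H\mathbf u+\chi\,\mathsf M[H_{jj}]\ge-\varepsilon_k\,\mathsf M\big[H_{jj}(p_j+\chi)\big]=-o(1).$$

We combine this with (16) for $\mu=K\sqrt\chi$ and divide by $\chi$:

$$\mathsf M[H_{jj}]\ge\mathsf M[p]+\frac{2K}{\sqrt\chi}-K^2(1-\rho)-o(1).$$

Since $2/\sqrt\chi\ge2+(1-\chi)=2+\mathsf M[p/(1+p)]$ and $2K-K^2=-1$, we arrive at

$$\mathsf M[H_{jj}]\ge\mathsf M\Big[p+\frac{Kp}{1+p}\Big]+K^2\rho-1-o(1).\tag{17}$$

*Step 5: conclusion.* By the definition of $e_j$, we can write $|\gamma_j|=\lambda b_j+e_j$ with $0\le b_j\le\sqrt{B_j}$. From (13), (15) and $\beta_j=\kappa-B_j$, we get

$$\kappa-1\ge H_{jj}+b_j^2+4\widetilde e_j(\lambda b_j+\widetilde e_j)\qquad\text{for }j\notin S.\tag{18}$$

In particular, $\widetilde e_j\le K/2$. Lemma 5 gives

$$\rho\ge2\lambda^2+\frac1{\kappa_*k}\sum_{j\notin S}\widetilde e_j^{\,2}-o(1).\tag{19}$$

Thus $\lambda\le1$ for large $s$, and the quadratic form $b^2+4\lambda be+4e^2$ is convex in $(b,e)$. Put

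$$\bar b:=\mathsf M[b],\qquad\bar e:=\mathsf M[\widetilde e\,],\qquad X:=\lambda\bar b+\bar e .$$

By (12) and (13), $X\ge1-O(\eta)-o(1)$. Averaging (18) and using Jensen's inequality, we find

$$\kappa-1\ge\mathsf M[H_{jj}]+\bar b^2+4\bar eX .$$

We insert (17) and (19), and use

$$\bar b^2+2K^2\lambda^2\ge2\sqrt2K\lambda\bar b=\kappa_*(X-\bar e).$$

As $\kappa_*-4=2\sqrt2$, the outcome is

$$\kappa\ge\kappa_*+\frac1k\sum_{j\notin S}\Phi(p_j,\widetilde e_j)-O(\eta)-o(1),$$

where

$$\Phi(p,e):=p^2+\frac{Kp^2}{1+p}-2\sqrt2\,pe+\frac{K^2}{\kappa_*}e^2 .$$

It remains to verify that $\Phi(p,e)\ge0$ for $p\ge0$ and $0\le e\le K/2$.

- If $p\le3/4$, minimizing over all real $e$ gives
$$\Phi\ge\big(1+4K/7-(8-4\sqrt2)\big)p^2\ge0,$$
since $1+4K/7>2.37$ and $8-4\sqrt2<2.35$.

- If $p\ge3/4$, then $\Phi$ is decreasing in $e$ on $[0,K/2]$, since $K^3/\kappa_*<2.07<3\sqrt2/2$. We may thus take $e=K/2$. From $\big(p-0.45(1+p)\big)^2\ge0$ we have $p^2/(1+p)\ge0.6975\,p-0.2025$, and so
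$$\Phi\ge p^2-(\sqrt2-0.6975)K\,p+\frac{K^4}{4\kappa_*}-0.2025K\ge p^2-1.731\,p+0.754\ge\big(p-\sqrt3/2\big)^2 .$$

Passing to the limit along the sequence gives $\kappa\ge\kappa_*-O(\eta)$. For small $\eta$, this contradicts $\kappa<\kappa_*$. □

*Proof of Proposition 3.* As in [7], failure will come from null vectors with a flat head and a flat tail. Here every discretized sign pattern receives a very long tail of its own.

Put $\alpha:=1+1/\sqrt2$, so that

$$\frac{\alpha}{\alpha-1}=2\alpha-1=K,\qquad4\alpha=\kappa_* .$$

For an integer $\nu\ge3$, let $\Sigma$ be the set of vectors in $\mathbb C^n$ with exactly $s$ nonzero entries, all of which are $\nu$-th roots of unity. We consider vectors $\mathbf z=(\mathbf x,\mathbf u)$ with $\mathbf x\in\mathbb C^n$ and $\mathbf u\in\mathbb C^{\Sigma\times\{1,\dots,\nu\}}$. Define

$$W\mathbf u:=\frac1s\sum_{\boldsymbol\sigma,l}u_{\boldsymbol\sigma,l}\,\boldsymbol\sigma,\qquad(\Pi\mathbf u)_{\boldsymbol\sigma,l}:=\frac1\nu\sum_{l'}u_{\boldsymbol\sigma,l'},\qquad\omega:=\cos(\pi/\nu),$$

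and

$$A\mathbf z:=\Big(\sqrt\alpha\,\big(\mathbf x+\omega^{-2}W\mathbf u\big),\ \sqrt{2\alpha}\,\big(\mathbf u-\Pi\mathbf u\big)\Big).$$

Let $\mathbf x\in\mathbb C^n$ have exactly $s$ nonzero entries. Choose $\boldsymbol\sigma\in\Sigma$ with the same support and with $\operatorname{Re}\langle\boldsymbol\sigma,\operatorname{sgn}(\mathbf x)\rangle\ge\omega s$. Let $\mathbf u$ equal $\omega^2s/\nu$ on $\{\boldsymbol\sigma\}\times\{1,\dots,\nu\}$ and vanish elsewhere. Then $(-\boldsymbol\sigma,\mathbf u)\in\ker A$, and for small $t>0$,

$$\|(\mathbf x-t\boldsymbol\sigma,\ t\mathbf u)\|_1\le\|\mathbf x\|_1-ts(\omega-\omega^2)+o(t)<\|\mathbf x\|_1 .$$

Hence $(\mathbf x,\mathbf 0)$ is not a minimizer of $(\mathrm P_1)$.

We turn to the restricted isometry constant. Let $\mathbf z=(\mathbf x,\mathbf u)$ be $2s$-sparse. If $\mathbf u$ has $\tau s$ nonzero entries, then $0\le\tau\le2$ and the support $U$ of $\mathbf x$ has size at most $(2-\tau)s$. The vector $\mathbf w:=W\mathbf u$ satisfies $\|\mathbf w\|_2\le\|\mathbf u\|_1/\sqrt s$ and $\|\mathbf w\|_\infty\le\|\mathbf u\|_1/s$. Therefore

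$$\|\mathbf w\|_2^2\le\tau\|\mathbf u\|_2^2,\qquad\|\mathbf w_U\|_2^2\le\tau(2-\tau)\|\mathbf u\|_2^2 .$$

Moreover, $\|\Pi\mathbf u\|_2^2\le(2s/\nu)\|\mathbf u\|_2^2$. As $\nu\to\infty$, we thus have, uniformly over $2s$-sparse $\mathbf z$,

$$\|A\mathbf z\|_2^2=Q(\mathbf z)+o(1)\|\mathbf z\|_2^2,\qquad\text{where }Q(\mathbf z):=\alpha\|\mathbf x+\mathbf w\|_2^2+2\alpha\|\mathbf u\|_2^2 .$$

The scalar inequality $\alpha|x+w|^2-|x|^2\ge-K|w|^2$, applied on $U$, gives

$$Q(\mathbf z)-\|\mathbf z\|_2^2\ge K\big(\|\mathbf u\|_2^2-\|\mathbf w_U\|_2^2\big)\ge0 .$$

The scalar inequality $|x+w|^2\le4|x|^2+\frac43|w|^2$, applied on $U$, gives

$$Q(\mathbf z)-\kappa_*\|\mathbf z\|_2^2\le\alpha\Big(\|\mathbf w\|_2^2+\tfrac13\|\mathbf w_U\|_2^2-2\|\mathbf u\|_2^2\Big)\le-\alpha(2-\tau)\Big(1-\frac\tau3\Big)\|\mathbf u\|_2^2\le0 .$$

The matrices $\sqrt{2/(1+\kappa_*)}\,A$ therefore satisfy (1) with constants tending to $(\kappa_*-1)/(\kappa_*+1)=\delta_*$. □

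**Remark.** The randomness can be moved from the vector to the measurements. Suppose that $\delta_{2s}\le\delta<\delta_*$ and $N\ge Cs$. Permute the columns of $A$ uniformly at random and multiply them by independent uniform phases, which leaves $\delta_{2s}$ unchanged. By Theorem 1 and its proof, each fixed $s$-sparse vector $\mathbf x\in\mathbb C^N$ is then recovered by $(\mathrm P_1)$ with probability at least $1-Ce^{-cs}$. Our argument gives no explicit values for $C$ and $c$, and it does not decide the case $\delta=\delta_*$.

## References

[1] Andersson, J. and J.-O. Strömberg, On the theorem of uniform recovery of random sampling matrices, arXiv:1206.5986.

[2] Barg, A., A. Mazumdar, and R. Wang, Restricted isometry property of random subdictionaries, arXiv:1506.06345.

[3] Cai, T. and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, IEEE Trans. Inf. Theory 60 (2014), 122–132.

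[4] Candès, E., The restricted isometry property and its implications for compressed sensing, C. R. Acad. Sci. Paris, Série I, 346 (2008), 589–592.

[5] Candès, E. and Y. Plan, Near-ideal model selection by ℓ₁ minimization, Ann. Statist. 37 (2009), 2145–2177.

[6] Candès, E. and T. Tao, Decoding by linear programming, IEEE Trans. Inf. Theory 51 (2005), 4203–4215.

[7] Davies, M. and R. Gribonval, Restricted isometry constants where ℓ_p sparse recovery can fail for 0 < p ≤ 1, IEEE Trans. Inf. Theory 55 (2009), 2203–2214.

[8] Foucart, S., A note on guaranteed sparse recovery via ℓ₁-minimization, Appl. Comput. Harmon. Anal. 29 (2010), 97–103.

[9] Freedman, D., On tail probabilities for martingales, Ann. Probab. 3 (1975), 100–118.

[10] Fuchs, J.-J., On sparse representations in arbitrary redundant bases, IEEE Trans. Inf. Theory 50 (2004), 1341–1344.

[11] Jogdeo, K. and S. Samuels, Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation, Ann. Math. Statist. 39 (1968), 1191–1195.

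[12] Lecué, G. and S. Mendelson, Sparse recovery under weak moment assumptions, J. Eur. Math. Soc. 19 (2017), 881–904.

[13] Oliveira, R. I., The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties, arXiv:1312.2903.

[14] Ruetz, S. and K. Schnass, Submatrices with non-uniformly selected random supports and insights into sparse approximation, arXiv:2012.02082.

[15] Tropp, J., On the conditioning of random subdictionaries, Appl. Comput. Harmon. Anal. 25 (2008), 1–24.
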